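# A sharp threshold for the corrected BIC in sparse stochastic block models

Claude

*Autonomous unpublished manuscript*

## Abstract

Several widely used rules choose the number of communities by maximizing a penalized likelihood over node labels. We study their exact maximizers in stochastic block models with a fixed number $k\ge2$ of communities, edge probabilities in fixed positive ratios, and a common expected degree $d$, where $d\to\infty$ and $d=o(\log n)$. Let $Id$ be the smallest Chernoff–Hellinger divergence between two communities. For equally likely communities, the corrected Bayesian information criterion (CBIC), with default tuning and no bound on the number of blocks, is consistent if $I>(1-\log2)/2$. If $I<(1-\log2)/2$, it selects at least $e^{cd}$ blocks, although the true communities can be recovered almost exactly. For two symmetric assortative communities, the boundary is a within-to-between ratio of about $3.276$. For arbitrary community proportions, the same constant decides whether the integrated classification likelihood selects an almost exact partition. The proofs identify the exponential rate at which the best block code approaches the Shannon code length of the graph.

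**KEY WORDS:** Consistency; integrated classification likelihood; minimum description length; phase transition; stochastic block model.

## 1 Introduction

The nodes of a network often fall into a few groups with similar patterns of connection. The standard description of such groups is the stochastic block model (SBM) of Holland et al. (1983). Each of $n$ nodes has a label $z_i^*\in[k]=\{1,\dots,k\}$. Given the labels, the edges of a simple graph with adjacency matrix $A$ are independent, with
$$P(A_{ij}=1\mid z^*)=\theta^*_{z_i^*z_j^*}.$$

The number $k$ can be estimated by testing (Lei, 2016), cross-validation (Chen and Lei, 2018), spectral methods (Le and Levina, 2022) or penalized likelihood. Likelihood methods are of two kinds. The first kind sums the labels out (Wang and Bickel, 2017; Cerqueira and Leonardi, 2020). For this kind, Cerqueira, Leonardi and Matias (2026) proved that a penalty of order $K^3\log n$ for $K$ blocks is consistent whenever the expected degree $d$ diverges, with no upper bound on $K$.

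The second kind maximizes over the labels and charges for the cost of stating them. It includes the integrated classification likelihood (ICL) of Daudin et al. (2008), its exact version (Côme and Latouche, 2015) and minimum description length (Peixoto, 2017). It also includes the CBIC of Hu, Qin, Yan and Zhao (2020), whose penalty is
$$\lambda n\log K+\frac{K(K+1)}2\log n.\tag{1.1}$$
Hu et al. derive the default $\lambda=1$ from a Bayesian argument and ask whether it is a good choice. Their theory assumes $d/\log n\to\infty$. For slowly growing degrees, Cerqueira and Baptistão (2026) obtain consistency of complete-likelihood criteria by adding a further penalty that is linear in $n$. They leave open whether a logarithmic penalty prevents overestimation.

There is a familiar reason to expect that no further penalty is needed. These criteria are, up to sign, code lengths, and no code compresses the graph appreciably better than its true distribution. However, when $d=o(\log n)$ some labels cannot be recovered, and stating them wastes code length. A false partition can win by wasting less.

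We determine when this happens for SBMs with a fixed number of communities, edge probabilities in fixed positive ratios, equal expected degrees and $1\ll d\ll\log n$. The true partition wastes about $ne^{-Id}$, where $Id$ is the Chernoff–Hellinger divergence of Abbe and Sandon (2015). The best macroscopically false partitions waste about $ne^{-Jd}$, where
$$J=\frac{1-\log2}{2}=0.1534\ldots\tag{1.2}$$
does not depend on the model. Thus the ICL partition is almost exact if $I>J$. If $I<J$, a positive fraction of its nodes lie in blocks of exponentially small relative size. For equally likely communities, the same threshold governs the consistency of the default CBIC as an estimator of $k$.

Section 2 defines the criteria. Section 3 gives the two exponents, and Section 4 applies them to model selection. Section 5 treats the degree-corrected criterion. Examples and discussion follow in Sections 6 and 7. The Appendix contains the proofs.

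## 2 The criteria

We use the following conditions throughout.

**(A1)** The number $k\ge2$ is fixed. The labels $z^*_i$ are independent, with a fixed law $\pi$ whose entries are positive.

**(A2)** $\theta^*=dB/n$, where $B$ is a fixed symmetric matrix with positive entries and distinct rows, and $\sum_b\pi_bB_{ab}=1$ for every $a$.

**(A3)** $d\to\infty$ and $d=o(\log n)$.

The normalization in (A2) gives all communities the same expected degree. Define
$$I=\min_{a\ne b}\max_{0\le t\le1}\sum_h\pi_h\left\{tB_{ah}+(1-t)B_{bh}-B_{ah}^tB_{bh}^{1-t}\right\}\in(0,1).$$

For a labeling $x\in[K]^n$, let $n_a$ be the size of block $a$ and $H(x)=-\sum_a(n_a/n)\log(n_a/n)$. Let $f(A\mid\theta,x)$ be the Bernoulli likelihood, and put $\hat\ell(x)=\sup_\theta\log f(A\mid\theta,x)$. The two main criteria are
$$\mathrm{CBIC}_\lambda(K,x)=\hat\ell(x)-\lambda n\log K-\frac{K(K+1)}2\log n,$$
$$\mathrm{ICL}(K,x)=\hat\ell(x)-nH(x)-\frac{K(K+1)}4\log\binom n2-\frac{K-1}2\log n.$$
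We write $(\hat k,\hat x)$ for any maximizer over $1\le K\le n$ and $x\in[K]^n$.

Let $\mathrm{dist}(x,z^*)$ be the smallest fraction of labels that must be changed for $x$ to induce the same partition as $z^*$. We call $x$ **$c$-shattered** if at least $cn$ nodes lie in blocks of size at most $ne^{-cd}$. Such a labeling has at least $ce^{cd}$ blocks, and $\mathrm{dist}(x,z^*)\ge c-o(1)$. We abbreviate "with probability tending to one" to w.h.p.

## 3 Asymptotics of the log-likelihood ratio

For a probability vector $p$ and a symmetric nonnegative matrix $M$, consider the Poisson form of the complete likelihood,
$$Q_{p,M}(A,x)=\prod_ip_{x_i}\prod_{i<j}M_{x_ix_j}^{A_{ij}}\exp\Big(-\frac12\sum_{i,j}M_{x_ix_j}\Big).$$
Its sum over all simple graphs and labelings is at most one. Let $P(A)$ be the true marginal probability of the graph, and set
$$\Phi(x)=\sup_{p,M}\log Q_{p,M}(A,x),\qquad D(x)=\log P(A)-\Phi(x).$$
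The log-likelihood ratio $D(x)$ is the code length wasted by $x$, apart from the cost of the parameters.

For fixed $u>0$, put $K_u=\lfloor(ne^{-ud}/\log n)^{1/2}\rfloor$. We call $x$ **$u$-efficient** if it has at most $K_u$ blocks and $D(x)\le ne^{-ud}$.

### 3.1 Existence of efficient labelings

**Theorem 1.** *Suppose that (A1)–(A3) hold.*

*(a) If $0<u<I$, then w.h.p. $z^*$ is $u$-efficient.*

*(b) If $0<u<J$, then w.h.p. there is a $u$-efficient labeling with no block larger than $ne^{-d}$.*

*In both cases the labeling $x$ takes values in $[k]\times[q]$ and satisfies*
$$\log Q_{p,M}(A,x)\ge\log P(A)-ne^{-ud},\qquad p_{(w,y)}=\pi_w/q,\tag{3.1}$$
*for some nonrandom $M$ and $q=e^{O(d)}$. In (a), $q=1$.*

### 3.2 Structure of efficient labelings

Neither exponent can be improved.

**Theorem 2.** *Suppose that (A1)–(A3) hold.*

*(a) If $u>I$, there is $c=c(\pi,B,u)>0$ such that w.h.p. every $u$-efficient labeling is $c$-shattered.*

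*(b) If $u>J$ and $\delta>0$, then w.h.p. every $u$-efficient labeling has $\mathrm{dist}(x,z^*)\le\delta$.*

These two conclusions are incompatible for small $\delta$. Together with Theorem 1, this gives the exact rate.

**Corollary 1.** *Under (A1)–(A3), for fixed $0<\gamma<1/2$, the minimum of $D(x)$ over labelings with at most $n^\gamma$ blocks is*
$$n\exp\{-(\max(I,J)+o_p(1))d\}.$$

Informally, the labeling in Theorem 1(b) gives each node an extra label in $[q]$, and requires nearly every edge to pass a random test on the labels of its endpoints. If a test is passed with probability $e^{-\kappa}$, the tests save about $\kappa nd/2$. This pays for the extra labels when $\log q\approx\kappa d/2$. The freedom in the ambiguous community labels allows slightly harder tests, which recovers the wasted code length. The mechanism resembles bits-back coding (Hinton and van Camp, 1993), but takes place within an ordinary block model. A node's new label is determined by its neighbors' labels when its degree exceeds $d/2$. The remaining waste therefore has the rate of
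$$P\{\mathrm{Poisson}(d)\le d/2\}=e^{-(J+o(1))d}.$$
Theorem 2(b) says that no other construction does better.

## 4 Consistency of the CBIC and the ICL

**Theorem 3.** *Suppose that (A1)–(A3) hold and $\pi$ is uniform. Let $(\hat k,\hat x)$ maximize $\mathrm{CBIC}_1$.*

*(a) If $I>J$, then $P(\hat k=k)\to1$ and $\mathrm{dist}(\hat x,z^*)\to0$ in probability.*

*(b) If $I<J$, there is $c=c(\pi,B)>0$ such that w.h.p. $\hat x$ is $c$-shattered and $\hat k\ge e^{cd}$.*

For the ICL, the proportions may be arbitrary.

**Theorem 4.** *Suppose that (A1)–(A3) hold, and let $\hat x$ maximize the ICL. If $I>J$, then $\mathrm{dist}(\hat x,z^*)\to0$ in probability. If $I<J$, then w.h.p. $\hat x$ is $c$-shattered for some $c=c(\pi,B)>0$.*

*The same conclusions hold for a criterion $S(x)$ maximized over partitions with $K\le n^\gamma$ blocks, where $0<\gamma<1/2$ is fixed, provided that w.h.p. $S(x)=\Phi(x)+O(K^2\log^2n)$ uniformly.*

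By Stirling's formula, the last statement covers the exact ICL with fixed beta and Dirichlet priors. It also covers the negative description length of the microcanonical SBM without degree correction (Peixoto, 2017). Theorem 4 concerns the partition, and does not exclude extra blocks of negligible total size when $I>J$.

The question of Cerqueira and Baptistão (2026) has a negative answer.

**Corollary 2.** *Suppose that (A1)–(A3) hold and $I<J$. Let $\mathrm{pen}(K,x)\ge0$ be bounded by a polynomial in $K$ and $\log n$. Let $x_K$ maximize $\hat\ell(x)-nH(x)$ over $[K]^n$. Then w.h.p. every maximizer of $\hat\ell(x_K)-nH(x_K)-\mathrm{pen}(K,x_K)$ over $K\le n$ exceeds $k$.*

A very small increase in $\lambda$ repairs the CBIC, and its necessary size can be identified.

**Theorem 5.** *Suppose that (A1)–(A3) hold, $\pi$ is uniform and $\lambda=\lambda_n\ge1$ is bounded. Let $\hat k$ be selected by $\mathrm{CBIC}_\lambda$.*

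*(a) If $\lambda-1\ge e^{-vd}$ for some fixed $0<v<I$, then $P(\hat k=k)\to1$.*

*(b) If $I<J$ and $\lambda-1\le e^{-vd}$ for some fixed $v>I$, then w.h.p. $\hat k\ge e^{cd}$ for some $c>0$.*

## 5 Extension to the degree-corrected criterion

Hu et al. (2020) also apply the penalty (1.1) to the Poisson likelihood of Karrer and Newman (2011). Let $d_i$ be the degree of node $i$ and $\bar d_a$ the mean degree in block $a$. Let $m_{ab}$ and $n_{ab}$ count the edges and node pairs between blocks $a$ and $b$. The degree-corrected CBIC replaces $\hat\ell(x)$ by
$$\sum_id_i\log\frac{d_i}{\bar d_{x_i}}+\sum_{a\le b}\Big(m_{ab}\log\frac{m_{ab}}{n_{ab}}-m_{ab}\Big).\tag{5.1}$$
Fitting the degree parameters in this way does not move the threshold.

**Theorem 6.** *If the data satisfy (A1)–(A3) with uniform $\pi$, both conclusions of Theorem 3 hold for the degree-corrected CBIC with $\lambda=1$.*

## 6 Examples

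Take $k$ equally likely communities, with the within-community edge probability $r>1$ times the between-community probability. Then
$$I=\frac{(\sqrt r-1)^2}{r+k-1}.$$
Under (A3), the default CBIC is consistent for $r>r_k$ and inconsistent for $1<r<r_k$, where $r_k$ solves $I=J$.

| $k$ | 2 | 3 | 4 | 5 | 8 |
|---|---|---|---|---|---|
| $r_k$ | 3.28 | 3.77 | 4.21 | 4.62 | 5.75 |

Since $r_k\to\infty$, every fixed ratio leads to inconsistency once $k$ is large enough. For all $r>1$, a polynomial-time algorithm recovers all but $o(n)$ labels (Yun and Proutiere, 2016). The failure is thus a property of the criterion.

## 7 Discussion

Below the threshold, summing over labels gives the correct number of communities, while paying the Bayesian price for a single labeling does not. Because $d$ may diverge arbitrarily slowly, a diagonal argument extends the failure to bounded degree. If $I<J$ and $\delta>0$, then for every sufficiently large fixed $d$, the shattering in Theorems 3 and 4 has probability at least $1-\delta$ for all large $n$.

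The results concern global maximizers. Our construction uses a very large number of blocks, and we do not claim that a practical search would find it. The boundary $I=J$, unequal expected degrees and the location of the threshold when $d\asymp\log n$ are not settled here.

## 8 Appendix

The constants $c,C>0$ may depend on $\pi$, $B$ and fixed exponents or tolerances. By (A3), $e^{Cd}=n^{o(1)}$.

Put $\theta_{ij}=dB_{z_i^*z_j^*}/n$ and $\beta_a=(\pi_bB_{ab})_{b\in[k]}$. Let $N_v^*$ be the vector counting the neighbors of $v$ in each true community. For a node set $S$, let $e(S)$ be the number of edges inside $S$ and $\mathrm{vol}(S)$ the sum of its degrees. We write $|\cdot|$ for the $\ell_1$ norm of a vector or matrix, and $\mathrm{Poi}(\mu)$ for the law of independent Poisson variables with mean vector $\mu$. The divergence between two Poisson variables is
$$\mathrm{kl}(s,t)=s\log(s/t)-s+t\ge(\sqrt s-\sqrt t)^2.$$
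For arrays, $\mathrm{kl}$ denotes the sum over entries. By the log-sum inequality, merging entries cannot increase it.

**Lemma 1.** *For each fixed $0<\eta<1/4$, the following hold w.h.p.*

*(i) The community proportions are $\pi+O(n^{-1/3})$, and there are $\frac12nd(1+O(n^{-1/3}))$ edges. All degrees are at most $\log n$, and $\mathrm{vol}(S)\le2d\sqrt{n|S|}$ for all $S$.*

*(ii) $\sum_v(|N_v^*-d\beta_{z_v^*}|-\eta d)_+\le ne^{-cd}$. At most $ne^{-(J-2\eta)d}$ nodes have degree below $(\frac12+2\eta)d$.*

*(iii) $e(S)\le\frac12\sum_{i,j\in S}\theta_{ij}+\eta d|S|$ for all $S$.*

*(iv) For all $L\le e^d$ and all symmetric $\{-1,0,1\}$-matrices $(s_{ij})$ that are constant on the block pairs of some partition into $L$ sets,*
$$\sum_{i,j}s_{ij}(A_{ij}-\theta_{ij})\le Cn\sqrt{d\log(2L)}.$$

*Parts (i)–(iii) also hold for the Poisson multigraph defined in Section 8.1.*

*Proof.* Part (i) follows from Chernoff bounds, the w.h.p. bound $\sum_id_i^2\le4nd^2$ and Cauchy–Schwarz. Part (ii) follows from Chernoff bounds and Markov's inequality, since $\mathrm{kl}(\frac12+2\eta,1)\ge J-2\eta\log2$.

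For (iii), a set of size $s$ fails with probability at most $(Cs/\eta n)^{\eta ds}$. For a small constant $\alpha$, the sum over all nonempty sets with $s\le\alpha n$ tends to zero. A larger set fails with probability at most $e^{-cnd}$, and there are at most $2^n$ sets. Part (iv) follows from Bernstein's inequality and a union bound over $L^n3^{L^2}$ matrices. ∎

We work on these events, for finitely many values of $\eta$ at a time.

Let $o_{ab}$ count the ordered adjacent pairs in blocks $a$ and $b$. The *type* of $x$ consists of the $n_a$ and the $o_{ab}$. The supremum defining $\Phi(x)$ is attained at $p_a=n_a/n$ and $M_{ab}=o_{ab}/(n_an_b)$. Write $M^x$ for the resulting $n\times n$ matrix $(M_{x_ix_j})$. If $y$ is obtained by merging blocks of $x$, substitution gives
$$\tfrac12\mathrm{kl}(M^x,M^y)=n\{H(x)-H(y)\}+D(y)-D(x).\tag{8.1}$$

Uniformly in $w\in[k]^n$ and $x\in[K]^n$,
$$\log Q_{\pi,\theta^*}(A,w)=\log P(A,z^*=w)+O(d^2),\tag{8.2}$$
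$$0\le\hat\ell(x)-nH(x)-\Phi(x)\le CK\log^2n.\tag{8.3}$$
The first relation follows by expanding $\log(1-\theta^*_{ab})$. For the second, use $-t\le(1-t)\log(1-t)\le-t+t^2$. The degree bound gives $\sum m_{ab}^2/n_{ab}\le2K\log^2n$, and replacing $n_a(n_a-1)$ by $n_a^2$ costs at most $K\log n$.

**Lemma 2.** *For fixed $u>0$, w.h.p. $D(x)\ge-Cne^{-ud}$ for all $x$ with at most $kK_u$ blocks.*

*Proof.* Each type contributes at most one to $\sum_{A,x}e^{\Phi(x)}$. There are at most $n^{CK_u^2}\le\exp(Cne^{-ud})$ types, so this number bounds $E\max_xe^{-D(x)}$. Apply Markov's inequality. ∎

### 8.1 Proofs for Theorem 1

*Proof of Theorem 1(a).* Fix $u<u'<I$. Under (A1)–(A3), Theorem 2 and Claim 4 of Yun and Proutiere (2016) provide an estimator that w.h.p. misclassifies at most $ne^{-u'd}$ nodes, up to a permutation of labels. Hence $z^*$ lies w.h.p. in a list, computed from $A$, of size at most $L=\exp(Cnde^{-u'd})$. The probability that $z^*$ is in the list and has posterior mass below $1/(nL)$ is at most $1/n$. By (8.2), this proves (3.1) with $M=\theta^*$. ∎

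For part (b), we first give every edge its own random test. We use the second moment method followed by concentration, as in Frieze (1990). We then replace all the tests by a single one, using an interpolation in the style of Franz and Leone (2003).

Fix $0<\eta\le\min_{a,b}B_{ab}/16$ with $u<J-3\eta$, and put
$$\sigma=e^{-(J-3\eta)d},\qquad\kappa_0=\max(200,3/\eta),\qquad q=\lceil e^{\kappa_0d/2}\rceil.$$
Write $x_i=(w_i,y_i)\in[k]\times[q]$. Let $\mathcal Y$ be the set of $y\in[q]^n$ using no value more than $2n/q$ times, and let $\mathcal S=[k]^n\times\mathcal Y$. For large $n$, $|\mathcal Y|\ge q^n/2$.

Given a nonrandom sequence $\kappa\to\kappa_0$, a *table* is a function $T:([k]\times[q])^2\to\{e^\kappa,e^{-d}\}$. A *fresh table* $T'$ has independent entries, each equal to $e^\kappa$ with probability $e^{-\kappa}$. Put
$$g_T(x_i,x_j)=\{B_{w_iw_j}T(x_i,x_j)\}^2.$$

**Lemma 3.** *For large $n$ there is a symmetric table $T$ with the following properties. For every $z\in[k]^n$ and every probability measure on $\mathcal S$, with average $\langle\cdot\rangle$,*
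$$\Big|\frac1{n^2}\sum_{i,j}B_{z_iz_j}\Big\{\log\langle g_T(x_i,x_j)\rangle-E_{T'}\log\langle g_{T'}(x_i,x_j)\rangle\Big\}\Big|\le e^{-d}.\tag{8.4}$$
*Moreover, $|q^{-1}\sum_yT(a,(w,y))-1|\le2e^{-d}$ for all $a$ and $w$.*

*Proof.* All values of $g$ lie in $[R^{-1},R]$, where $R=e^{3d}$. Put $r=\lceil q^{1/4}\rceil$ and $s=\lceil q^{3/2}\rceil$. Independently draw labelings $x^1,\dots,x^r$ from the given measure, and uniform nodes $i_1,\dots,i_s,j_1,\dots,j_s$. A *sample* records only the values of $z,x^1,\dots,x^r$ at these nodes. There are at most $\exp(Cq^{7/4}\log q)$ possible samples, whatever the measure and $z$ are. Define
$$\Gamma(T)=\frac1{s^2}\sum_{\alpha,\alpha'}B_{z_{i_\alpha}z_{j_{\alpha'}}}\log\Big\{\frac1r\sum_lg_T(x^l_{i_\alpha},x^l_{j_{\alpha'}})\Big\}.$$
For any table, the mean of $\Gamma(T)$ over samples is within $CR^2r^{-1/2}$ of $n^{-2}\sum_{i,j}B_{z_iz_j}\log\langle g_T(x_i,x_j)\rangle$.

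Call a sample *spread* if no $x^l$ uses a label more than $4s/q$ times on either list of nodes. By the definition of $\mathcal Y$, a sample fails to be spread with probability at most $Crqe^{-c\sqrt q}$.

Fix a spread sample. Let $T$ be symmetric, with independent entries on and above the diagonal distributed as in a fresh table. Each entry is read by a fraction $\mu\le32/q^2$ of the triples $(l,\alpha,\alpha')$, and changing it moves $\Gamma$ by at most $CR^2\mu$. These fractions sum to one. The bounded differences inequality gives
$$P\{|\Gamma(T)-E\Gamma(T)|>R^2q^{-1/10}\}\le2\exp(-cq^{9/5}).$$
Since $9/5>7/4$, w.h.p. no spread sample has such a deviation.

The entries read for a pair $(\alpha,\alpha')$ have the same joint law under $T$ and $T'$, unless $x^l_{i_\alpha}=x^{l'}_{j_{\alpha'}}$ for some $l,l'$. This exception affects a fraction at most $4r^2/q$ of the pairs. Hence $|E\Gamma(T)-E\Gamma(T')|\le Cdr^2/q$.

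Averaging over samples now bounds the left side of (8.4) by $CR^2q^{-1/10}\le e^{-d}$. The last assertion holds w.h.p. by Hoeffding's inequality and a union bound. ∎

*Proof of Theorem 1(b).* Given $z^*$, let $G$ be a Poisson process of ordered pairs $(i,j)\in[n]^2$ with intensities $\theta_{ij}/2$. We view $G$ as a multigraph in which loops count twice in degrees. Ignoring orientation, it can be coupled with $A$ so that they differ in $O(d^2)$ edges in expectation. Define a probability measure on $[k]^n$ by
$$\rho_G(w)\propto\prod_i\pi_{w_i}\prod_{(i,j)\in G}B_{w_iw_j}\exp\Big(-\frac d{2n}\sum_{i,j}B_{w_iw_j}\Big).$$

For each $G$, there is an integer $0\le\ell\le n\log k+1$ such that
$$Z=\{w:e^{-\ell-1}<\rho_G(w)\le e^{-\ell}\}$$
has mass at least $1/(Cn)$. By the pigeonhole principle, we can fix nonrandom $m$ and $\ell$ such that the following event $\mathcal G$ has probability at least $n^{-3}$: the graph $G$ has $m$ edges, satisfies Lemma 1(i)–(iii), and has $|Z|\ge e^\ell/(Cn)$. Define $\kappa$ by
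$$\kappa m=n\log q+\ell-\sigma n.\tag{8.5}$$
Then $\kappa d/2=\log q+O(1)$, so $\kappa\to\kappa_0$.

Attach independent, identically distributed tables $T_e$ to the edges, and put
$$Y=\log\sum_{x\in\mathcal S}\Big\{q^{-n}\rho_G(w)\prod_{e=(i,j)\in G}T_e(x_i,x_j)\Big\}^2.$$
Adding an edge changes $Y$ by at most $Cd$. Consequently, changing one true label changes $E(Y\mid z^*)$ by at most $Cd^2$. Apply bounded differences to the marked edges given their number and $z^*$, a Poisson tail bound to that number, and bounded differences to $z^*$. This gives
$$P(|Y-EY|>s)\le C\exp\{-s^2/(Cnd^4)\},\qquad0\le s\le n.\tag{8.6}$$

*Step 1: fresh tables.* Fix a graph in $\mathcal G$. Let $X$ count the $x\in Z\times\mathcal Y$ for which $T_e(x_i,x_j)=e^\kappa$ on every edge. Two labelings read the same entry of $T_e$ exactly when they agree at both endpoints. Summing over their set $S$ of agreement,
$$\frac{EX^2}{(EX)^2}\le2\sum_Se^{\kappa e(S)}q^{-|S|}\min\Big(1,\frac{k^{n-|S|}}{|Z|}\Big).\tag{8.7}$$

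If $|S|\le n/2$, then (A2) gives $\sum_{j\in S}\theta_{ij}\le(1-8\eta+o(1))d$ for every $i$. By Lemma 1(iii),
$$e(S)\le(\tfrac12-2\eta)d|S|.\tag{8.8}$$
These sets contribute at most $2(1+Ce^{-2\kappa\eta d})^n\le2\exp(ne^{-d})$ to (8.7).

Otherwise put $U=S^c$, so that $|U|<n/2$. We claim that
$$m-e(S)=\mathrm{vol}(U)-e(U)\ge(\tfrac12+\eta)d|U|-nde^{-(J-2\eta)d}.$$
If $|U|\le\alpha n$ for a small constant $\alpha$, then $e(U)\le\eta d|U|$, and the claim follows from the count of low degrees in Lemma 1(ii). If $|U|>\alpha n$, Lemma 1(ii) gives $\mathrm{vol}(U)\ge(1-\eta)d|U|$, and the claim follows from (8.8). By (8.5), these sets contribute at most
$$Cn\,e^{-\sigma n+o(\sigma n)}(1+Ce^{-\kappa\eta d})^n\le1.$$

Thus $X>0$ has unconditional probability at least $\frac13n^{-3}\exp(-ne^{-d})$. On this event, $Y\ge-2\sigma n-2$. Since $2J<1$, comparison with (8.6) at $s=\sigma n/2$ gives $EY\ge-3\sigma n$.

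*Step 2: one table.* Give each edge the table $T$ of Lemma 3 with probability $t$, and a fresh table otherwise. Differentiating with respect to the Poisson intensities yields
$$\frac{\partial}{\partial t}EY=\frac d{2n}E\sum_{i,j}B_{z_i^*z_j^*}\Big\{\log\langle g_T(x_i,x_j)\rangle-E_{T'}\log\langle g_{T'}(x_i,x_j)\rangle\Big\}.$$
Here $\langle\cdot\rangle$ has weights proportional to the summands defining $Y$. The change in the normalizing constant of $\rho_G$ cancels between the two terms.

By (8.4), the derivative is at most $nde^{-d}$ in absolute value. Take $t=1$, and use (8.6) and the coupling. It follows that w.h.p. $Y\ge-5\sigma n$ for the graph $A$ with $T$ on every edge.

*Step 3: a single labeling.* Let $p$ be as in (3.1), and set
$$M_{(w,y),(w',y')}=\frac dnB_{ww'}T((w,y),(w',y')).$$
Apply (8.4) to the point mass at $x\in\mathcal S$, with $z=w$. A table has two values, so $T$ is an affine function of $\log T$, and the slope is bounded. The entries of $T'$ have mean at most $1+e^{-d}$. Therefore
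$$\sum_{i,j}B_{w_iw_j}\{T(x_i,x_j)-1\}\le Cn^2e^{-d}.$$
Together with (8.2) and Step 2, this shows that w.h.p.
$$\sum_{x\in\mathcal S}Q_{p,M}(A,x)^2\ge P(A)^2e^{-6\sigma n}.$$
Markov's inequality gives $\sum_xQ_{p,M}(A,x)\le nP(A)$ w.h.p. Dividing, we find $x\in\mathcal S$ with $Q_{p,M}(A,x)\ge P(A)e^{-7\sigma n}$. This proves (3.1). The labeling has at most $kq\le K_u$ blocks, each of size at most $2n/q$. ∎

### 8.2 Proofs for Theorem 2

A labeling $x$ defines a classification problem. Draw a block $a$ with probability $n_a/n$, and observe $N\sim\mathrm{Poi}(\Lambda_a)$, where $\Lambda_{ab}=o_{ab}/n_a$. Let $\mathrm{Err}(x)$ be the Bayes error for guessing $a$ from $N$. It depends only on the type of $x$.

The next lemma shows that classification error forces wasted code length. As in Kirousis et al. (1998), we sharpen a first moment bound by counting only local optima. We also use a case of Finner's (1992) inequality. If events $\mathcal E_v$ are determined by independent variables, and each variable enters at most two events, then $P(\bigcap_v\mathcal E_v)\le\prod_vP(\mathcal E_v)^{1/2}$.

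**Lemma 4.** *Fix $u>0$, and put $\varepsilon=e^{-ud}$ and $K=K_u$. Let $\phi$ be a nonrandom function, possibly depending on $n$, such that $\varphi(s)=s\log s-\phi(s)$ is convex on $[0,n]$. Put $\Psi(x)=\sum_a\phi(n_a)$. Then w.h.p. there is $x'\in[K]^n$ with*
$$D(x')+\Psi(x')\le\min_{x\in[K]^n}\{D(x)+\Psi(x)\}+\varepsilon n,\qquad n\,\mathrm{Err}(x')\le2D(x')+C\varepsilon n.$$

*Proof.* Let $\xi_{va}$ be independent and uniform on $[0,\varepsilon]$. Let $x'$ maximize $\Phi(x)-\Psi(x)+\sum_v\xi_{vx_v}$. The first inequality is immediate.

Given a type with fitted parameters $(p,M)$, define for each nonempty block $b$
$$s_b(N)=\sum_hN_h\log M_{bh}-|\Lambda_b|-\tfrac12M_{bb}+\varphi(n_b)-\varphi(n_b-1).$$
Let $N_v$ count the neighbors of $v$ in each block. Move $v$ from its block $a$ to another nonempty block $b$, keeping $M$ fixed. The term $-\frac12\sum_{i,j}M_{x_ix_j}$ changes by at least $|\Lambda_a|-|\Lambda_b|-(M_{aa}+M_{bb})/2$. By the convexity of $\varphi$ and the optimality of $x'$, every node of $x'$ therefore satisfies
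$$\mathcal E_v:\qquad s_a(N_v)+\xi_{va}+M_{aa}\ge s_b(N_v)+\xi_{vb}\quad\text{for all nonempty }b.$$

Now fix a type compatible with the degree bound, so that $\sum_an_aM_{aa}\le K\log n$. Fix a labeling $x$ with its block sizes. Temporarily let the $A_{ij}$, $i<j$, be independent Poisson variables with means $M_{x_ix_j}$, and keep the functions $s_b$ fixed.

For $x_v=a$, the law of $N_v$ is within $M_{aa}$ of $\mathrm{Poi}(\Lambda_a)$ in total variation. Integrating over $\xi_{va}$ shows that, with probability at most $M_{aa}/\varepsilon$, the event $\mathcal E_v$ holds while $a$ fails to be the unique maximizer of $s_b(N_v)+\xi_{vb}$. Selecting that maximizer is a randomized classification rule with the same law for every $v$. Its average error is at least the Bayes error, so
$$\sum_v\{1-P(\mathcal E_v)\}\ge n\,\mathrm{Err}-2K\varepsilon^{-1}\log n.$$
Each edge enters at most two events, and $K\varepsilon^{-1}\log n=o(\varepsilon n)$. Finner's inequality gives $P(\bigcap_v\mathcal E_v)\le\exp(-n\,\mathrm{Err}/2+\varepsilon n)$.

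Finally, $Q_{p,M}(A,x)$ is at most $\prod_ip_{x_i}$ times the Poisson probability of $A$. Summing over graphs, labelings and types gives, under the true law,
$$E\big[\exp\{-D(x')+n\,\mathrm{Err}(x')/2\};\ \max_id_i\le\log n\big]\le e^{C\varepsilon n}.$$
Markov's inequality completes the proof. ∎

Next, an efficient labeling nearly refines the truth. Let $\tilde x=(x,z^*)$ denote the common refinement.

**Lemma 5.** *Fix $u>0$. W.h.p., every $u$-efficient $x$ has $\mathrm{kl}(M^{\tilde x},M^x)\le Cn$ and admits a map $g$ with $g(x_v)=z_v^*$ for all but $ne^{-cd}$ nodes. Also, w.h.p. $D(x)\ge cnd$ for every $x$ with fewer than $k$ blocks.*

*Proof.* Let $x$ have at most $K_u$ blocks. By (8.1) and Lemma 2,
$$\tfrac12\mathrm{kl}(M^{\tilde x},M^x)\le n\{H(\tilde x)-H(x)\}+D(x)+Cne^{-ud}.\tag{8.9}$$
The entropy difference is at most $\log k$, which gives the first assertion.

Sum row $v$ of $M^{\tilde x}$ and of $M^x$ over each true community, obtaining vectors $\tilde R_v$ and $R_v$. The vector $R_v$ depends only on $x_v$. Let $g(x_v)$ be a community $a$ minimizing $\|\sqrt{R_v}-\sqrt{d\beta_a}\|_2$, and let $\zeta$ be the fraction of nodes with $g(x_v)\ne z_v^*$.

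The vector $\tilde R_v$ is the average of $N^*$ over the block of $\tilde x$ containing $v$. By Jensen's inequality and Lemma 1(ii), $|\tilde R_v-d\beta_{z_v^*}|\le2\eta d$ for all but $ne^{-cd}$ nodes. The $\beta_a$ are distinct. Hence, for small $\eta$, each such node with $g(x_v)\ne z_v^*$ has $\mathrm{kl}(\tilde R_v,R_v)\ge cd$.

Fano's inequality bounds the entropy difference in (8.9) by $\zeta\log(ek/\zeta)$. Therefore
$$cd(\zeta-e^{-cd})\le\zeta\log(ek/\zeta)+D(x)/n+Ce^{-ud}.$$
For $u$-efficient $x$, this forces $\zeta\le e^{-c'd}$ for some $c'>0$. If $x$ has fewer than $k$ blocks, then $\zeta\ge\min_a\pi_a/2$, and the last assertion follows. ∎

**Lemma 6.** *For $u>I$, there is $c_1>0$ such that w.h.p. every $u$-efficient $x$ with $\mathrm{Err}(x)\le e^{-ud}$ is $c_1$-shattered.*

*Proof.* Take $c_1=\eta^4$ with $\eta$ small. The constants $C$ below do not depend on $\eta$. Suppose that the union $U$ of the blocks of size at most $ne^{-c_1d}$ has fewer than $c_1n$ nodes.

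Outside $U$, the labeling $\tilde x$ has at most $ke^{c_1d}$ blocks. Use Lemma 1(iv) for pairs outside $U$, and the volume bound for pairs meeting $U$. This gives $|M^{\tilde x}-\theta|\le C\eta^2nd$. Lemma 5 and Cauchy–Schwarz give $|M^{\tilde x}-M^x|\le Cn\sqrt d$. Hence $|M^x-\theta|\le C\eta^2nd$.

Let the communities $a,b$ and the value $t\in(0,1)$ attain $I$. Choose nodes $i,j\notin U$ in these two communities whose rows of $M^x-\theta$ have norm at most $C\eta^2d$. Their true rows are at distance of order $d$, so $x_i\ne x_j$ when $\eta$ is small.

All but $C\eta n$ coordinates $l$ satisfy $|M^x_{il}-\theta_{il}|+|M^x_{jl}-\theta_{jl}|\le\eta d/n$. Put $\omega_l=\theta_{il}^t\theta_{jl}^{1-t}$ at these coordinates, and $\omega_l=0$ elsewhere. The first-order condition for $t$ gives
$$\sum_h\pi_h\mathrm{kl}(B_{ah}^tB_{bh}^{1-t},B_{ah})=\sum_h\pi_h\mathrm{kl}(B_{ah}^tB_{bh}^{1-t},B_{bh})=I.$$
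Thus, under $\mathrm{Poi}(\omega)$, its log-likelihood ratios to $\mathrm{Poi}(M^x_{i\cdot})$ and $\mathrm{Poi}(M^x_{j\cdot})$ have means at most $(I+C\eta)d$ and variances $O(d)$. By Chebyshev's inequality, the pointwise minimum of the latter two laws has total mass at least $e^{-(I+C\eta)d}$.

Summing coordinates within blocks cannot decrease this mass. Both blocks have prior probability at least $e^{-c_1d}$, so $\mathrm{Err}(x)\ge e^{-(I+C\eta+c_1)d}$. For small $\eta$, this is a contradiction. ∎

The last lemma produces the constant $J$. It combines a change of measure of sphere-packing type (Shannon et al., 1967) with a core construction like that of Alon and Kahale (1997).

**Lemma 7.** *For $u>J$, w.h.p. all $u$-efficient $x$ with $\mathrm{Err}(x)\le e^{-ud}$ satisfy $\mathrm{dist}(x,z^*)=o(1)$, uniformly.*

*Proof.* Put $\eta=\min(u-J,1)/10$ and $t=\frac12-\eta$. Let $\psi$ be a Bayes rule. Take $g$ from Lemma 5, and put $y=g(x)$.

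The set $W=\{v:y_v\ne z_v^*\}$ has at most $ne^{-cd}$ nodes. Replacing $z^*$ by $y$ changes $\log Q_{\pi,\theta^*}$ by at most $C\{\mathrm{vol}(W)+d|W|\}=o(n)$. By the proof of Theorem 1(a),
$$D(y)\le o(n).\tag{8.10}$$

*Step 1: remove exceptional blocks.* Let $\mathcal C$ initially contain the blocks $a$ for which $|\Lambda_a|\notin[(1-\eta)d,(1+\eta)d]$, or for which $\psi$ has conditional error above $e^{-(J+7\eta)d}$. By Lemma 1(ii), Jensen's inequality and Markov's inequality, their union $S_0$ has at most $ne^{-cd}$ nodes.

Repeatedly add to $\mathcal C$ any block $a$ with $\sum_{h\in\mathcal C}\Lambda_{ah}>\eta d$. Let $S$ be the current union of the blocks in $\mathcal C$. We claim that $|S|$ never exceeds $2|S_0|$. At the first step when it does, the volume bound shows that the added block has at most $2\sqrt{2n|S_0|}/\eta=o(n)$ nodes. So $|S|=o(n)$, whereas
$$e(S)\ge\eta d(|S|-|S_0|)\ge\eta d|S|/2.$$
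This contradicts Lemma 1(iii) with tolerance $\eta/4$. From now on, $\mathcal C$ and $S$ denote the final sets.

*Step 2: classify from fewer than half of the edges.* For $a\notin\mathcal C$, put $\mu_{ah}=t\Lambda_{ah}1\{h\notin\mathcal C\}$. Then $|\mu_a|\ge(\frac12-2\eta)d$. Under $\mathrm{Poi}(\mu_a)$, we have $|N|\ge(\frac12-3\eta)d$ with probability $1-o(1)$. On this event,
$$\frac{\mathrm{Poi}(\Lambda_a)(N)}{\mathrm{Poi}(\mu_a)(N)}=t^{-|N|}e^{|\mu_a|-|\Lambda_a|}\ge e^{-(J+6\eta)d}.$$
Hence $\psi(N)=a$ with probability $1-o(1)$ under $\mathrm{Poi}(\mu_a)$, uniformly in $a\notin\mathcal C$.

Let $\bar M$ be the fitted $k\times k$ matrix of $y$. Put $\nu_{bh}=tn_h\bar M_{b,g(h)}1\{h\notin\mathcal C\}$, and let $r_a$ be the probability of $\{\psi=a\}$ under $\mathrm{Poi}(\nu_{g(a)})$. Data processing for this event gives
$$\mathrm{kl}(\mu_a,\nu_{g(a)})\ge(1-o(1))\log(1/r_a)-o(1).$$

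Let $m_b$ count the nodes outside $S$ with $y_v=b$, and define
$$R=\frac1n\sum_{a\notin\mathcal C}n_a\log\frac{m_{g(a)}}{n_a}.$$
Since $\sum_{a\notin\mathcal C:\,g(a)=b}r_a\le1$ for each $b$, Gibbs' inequality gives $\sum_{a\notin\mathcal C}n_a\log(1/r_a)\ge nR$. Therefore
$$t\sum_{i,j\notin S}\mathrm{kl}(M^x_{ij},M^y_{ij})\ge(1-o(1))nR-o(n).\tag{8.11}$$

*Step 3: compare with the compression bound.* Form $x^\circ$ by merging the blocks of $\mathcal C$ that have the same value of $g$. Since $|S|=o(n)$, we have $H(x^\circ)-H(y)=R+o(1)$. Also, $M^{x^\circ}=M^x$ on pairs outside $S$. By (8.1), (8.10) and Lemma 2,
$$\tfrac12\sum_{i,j\notin S}\mathrm{kl}(M^x_{ij},M^y_{ij})\le nR+o(n).$$
Since $2t=1-2\eta$, comparison with (8.11) gives $R=o(1)$. But
$$nR\ge\sum_bm_b\log\Big(m_b\Big/\max_{a\notin\mathcal C:\,g(a)=b}n_a\Big).$$
Thus each class of $y$ consists of one block of $x$ and $o(n)$ other nodes. Since $y$ and $z^*$ differ at $o(n)$ nodes, the lemma follows. ∎

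*Proof of Theorem 2.* Choose $u_1<u_2<u$, with $u_1>I$ in part (a) and $u_1>J$ in part (b). Put $\tau=e^{-u_2d}$. We apply Lemma 4 with functions for which $0\le\Psi\le\tau n$. If $x$ is $u$-efficient, Lemmas 2 and 4 give
$$D(x')\le2\tau n,\qquad\mathrm{Err}(x')\le5\tau,\qquad\Psi(x)\ge\Psi(x')-o(\tau n).\tag{8.12}$$
In particular, $x'$ is $u_1$-efficient and $\mathrm{Err}(x')\le e^{-u_1d}$.

(a) Take $c_1$ from Lemma 6 for $u_1$, and let $\phi(s)=\tau\min(s,ne^{-c_1d})$. Then $x'$ is $c_1$-shattered, so (8.12) gives $\Psi(x)\ge c_1\tau n/2$. The blocks of $x$ larger than $ne^{-c_1d/4}$ contribute $o(\tau n)$ to $\Psi(x)$. Hence $x$ is $(c_1/4)$-shattered.

(b) Let $\phi(s)=\tau s^2/n$. Lemma 7 and (8.12) show that the block sizes of $x$ satisfy $\sum_a(n_a/n)^2\ge\sum_b\pi_b^2-o(1)$. Take $g$ from Lemma 5 for $x$, and put $p_b^{\max}=\max_{g(a)=b}n_a/n$. Then
$$p_b^{\max}\le\pi_b+o(1),\qquad\sum_a(n_a/n)^2\le\sum_b\pi_bp_b^{\max}+o(1).$$
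It follows that $p_b^{\max}=\pi_b+o(1)$ for every $b$. Hence $\mathrm{dist}(x,z^*)=o(1)$. ∎

### 8.3 Proofs of Theorems 3–5 and Corollary 2

Let $S(K,x)$ be the ICL, or the CBIC with $\lambda\ge1$. We first exclude very large $K$.

Suppose that $K\ge n^{1/3}$, and put $L=K(K+1)/2$. The sum of $\exp\{\hat\ell(x)-nH(x)\}$ over $x\in[K]^n$ and graphs with at most $nd$ edges is bounded by the number of their types. This number is at most
$$(n+1)^K\binom{\lceil nd\rceil+L}{L}\le n^{0.4L}.$$
Both criteria are at most $\hat\ell(x)-nH(x)-L\log(n/2)$. By Markov's inequality and a union bound, w.h.p.
$$S(K,x)\le\log P(A)-\tfrac18K^2\log n\quad\text{for all }K\ge n^{1/3}\text{ and }x\in[K]^n.\tag{8.13}$$
Together with (8.3), this has the following consequence. If
$$\max S\ge\log P(A)-Cne^{-ud},\tag{8.14}$$
then $\hat x$ is $u'$-efficient for every fixed $0<u'<u$.

*Proof of Theorem 4.* By Theorem 1 and (8.3), the ICL satisfies (8.14) for every $0<u<\max(I,J)$. Choose $\min(I,J)<u'<u$ and apply Theorem 2. For the other criteria, $D(\hat x)\le ne^{-ud}+n^{2\gamma+o(1)}$ and $n^\gamma\le K_{u'}$, so the same argument applies. ∎

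*Proof of Theorem 3.* For uniform $\pi$, the vector $p$ in (3.1) is uniform on $kq$ labels. Hence $\mathrm{CBIC}_1$ also satisfies (8.14) for every $0<u<\max(I,J)$. Theorem 2 gives the assertions about $\hat x$. It also gives the bound on $\hat k$ in (b), after reducing $c$.

In case (a), (8.3), (8.14) and Lemma 2 imply $\log\hat k-H(\hat x)=o(1)$. By Pinsker's inequality, every block proportion is $1/\hat k+o(1)$. Some block has proportion $1/k+o(1)$, so $\hat k=k$ w.h.p. ∎

*Proof of Corollary 2.* Take $I<u_1<u_2<J$. For fixed $c$ and large $n$, a labeling with at most $k$ blocks is not $c$-shattered. By Theorem 2(a), every such labeling has $D(x)>ne^{-u_1d}$. Theorem 1(b) supplies a labeling with $K=n^{o(1)}$ and $D(x)\le ne^{-u_2d}$. For this $K$, the penalty and the error in (8.3) are $n^{o(1)}$. So it scores higher than every candidate $K\le k$. ∎

*Proof of Theorem 5.* (a) Take $v<u<I$. By Lemma 2, (8.3) and (8.13), $\mathrm{CBIC}_1(K,x)\le\log P(A)+Cne^{-ud}$ for all $(K,x)$. Also, $\mathrm{CBIC}_1(k,z^*)\ge\log P(A)-2ne^{-ud}$. Thus, for $K>k$,
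$$\mathrm{CBIC}_\lambda(K,x)-\mathrm{CBIC}_\lambda(k,z^*)\le Cne^{-ud}-ne^{-vd}\log(1+1/k)<0.$$
For $K<k$, Lemma 5 bounds the difference by $-cnd+O(n)<0$.

(b) For the labeling of Theorem 1(b), the additional penalty is $O(nde^{-vd})$. Hence (8.14) holds for any $I<u<\min(v,J)$, and Theorem 2(a) applies. ∎

### 8.4 Proof of Theorem 6

Let $\bar d$ be the overall mean degree, and put $V(x)=\sum_an_a\mathrm{kl}(\bar d_a,\bar d)\ge0$. Subtract the constant $\sum_id_i\log(d_i/\bar d)$ from (5.1). As in (8.3), the result lies between $\hat\ell(x)-V(x)-CK\log^2n$ and $\hat\ell(x)-V(x)$. All upper bounds in Section 8.3 therefore remain valid. It suffices to show that $V(x)\le Cnde^{-ud}$ for the labelings in (3.1), since this gives (8.14) for every smaller exponent.

Let $\hat p=(n_a/n)_a$. By (3.1) and Lemma 2,
$$n\,\mathrm{kl}(\hat p,p)+\tfrac12\sum_{i,j}\mathrm{kl}(M^x_{ij},M_{x_ix_j})=\Phi(x)-\log Q_{p,M}(A,x)\le Cne^{-ud}.$$
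In both constructions, $M_{ab}\le Cd/n$. By (A2) and Lemma 3, $n\sum_bp_bM_{ab}=d(1+O(e^{-d}))$.

Put $r_a=\sum_bn_bM_{ab}$. Pinsker's inequality gives $|r_a-d|\le Cde^{-ud/2}$. The log-sum inequality gives $\sum_an_a\mathrm{kl}(\bar d_a,r_a)\le Cne^{-ud}$. Finally, for $s\ge0$ and $r>0$,
$$2\,\mathrm{kl}(s,r)+(r-d)^2/d-\mathrm{kl}(s,d)=\mathrm{kl}(s,r^2/d)\ge0.$$
Since $\bar d$ minimizes $\sum_an_a\mathrm{kl}(\bar d_a,\cdot)$, we conclude that $V(x)\le\sum_an_a\mathrm{kl}(\bar d_a,d)\le Cnde^{-ud}$. ∎
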